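\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dt}{\partial_t}

\title{Sharp uniqueness conditions for conserved phase field systems\\
with a maximal monotone feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a conserved phase field system in a smooth bounded domain of $\mathbb{R}^3$, with latent heat $\ell$ and coupling constant $\gamma$. Its energy balance contains a maximal monotone operator $A$ of at most linear growth, acting on a combination $a\chi+b\varphi$ of the temperature and the phase. Solutions are known to exist for all $a,b$ and to be unique if $a>0$ and $b=a\ell$. For the quartic potential, we prove that uniqueness holds for all such $A$ and all data if and only if $a>0$ and $b\le a(\ell+1/\gamma)$. For the double obstacle potential, we prove that the known sufficient condition is also necessary. Both characterizations remain true if $A$ is restricted to the sliding mode feedback $\rho\Sign$, with any fixed gain $\rho>0$; the counterexamples then have smooth initial data and a bounded source depending on $\rho$. If $a>0$ and $A$ may be chosen, the source can be taken smooth and independent of time.

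\vspace{2mm}
\noindent\textbf{Key words:} Cahn--Hilliard system, maximal monotone operator, uniqueness, non-uniqueness, double obstacle potential, sliding mode control.

\vspace{2mm}
\noindent\textbf{AMS (MOS) subject classification:} 35A02, 35K25, 35K61, 93B12, 80A22.
\end{abstract}

\section{Introduction}

The conserved phase field system couples the Cahn--Hilliard equation \cite{CH} with a balance law for the internal energy, and is a basic model for non-isothermal phase separation \cite{Cag}. With a view to sliding mode control, Colturato \cite{Col18} added a feedback term to the energy balance and studied the following Problem $(P)$:
\begin{align}
&\dt(\chi+\ell\varphi)-\Delta\chi+\zeta=f &&\text{in } Q:=\Omega\times(0,T),\label{P1}\\
&\dt\varphi-\Delta\mu=0 &&\text{in } Q,\label{P2}\\
&\mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\quad \xi\in\beta(\varphi) &&\text{in } Q,\label{P3}\\
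&\zeta(t)\in A\big(a\chi(t)+b\varphi(t)-\kappa^*\big) &&\text{for a.e. } t\in(0,T),\label{P4}\\
&\partial_{\bf n}\chi=\partial_{\bf n}\varphi=\partial_{\bf n}\mu=0 &&\text{on } \partial\Omega\times(0,T),\label{P5}\\
&\chi(0)=\chi_0,\quad \varphi(0)=\varphi_0 &&\text{in }\Omega.\label{P6}
\end{align}
The unknowns are the relative temperature $\chi$, the phase $\varphi$ and the chemical potential $\mu$. The constants $\ell,\nu,\gamma$ are positive, $a$ and $b$ are real, $\kappa^*$ is a target, and $A$ is a maximal monotone operator in $L^2(\Omega)$. The main example is $A=\rho\Sign$, where $\rho>0$ and $\Sign$ is the subdifferential of the $L^2$ norm. The graph $\beta+\pi$ is the generalized derivative of a potential $\cW$. Two standard choices are the quartic potential and the double obstacle potential \cite{BE},
\begin{equation}\label{pot}
\cW_{reg}(s)=\tfrac14(s^2-1)^2,\qquad \cW_{obs}(s)=I_{[-1,1]}(s)-c_0s^2\quad(c_0>0),
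\end{equation}
where $I_{[-1,1]}$ vanishes on $[-1,1]$ and equals $+\infty$ elsewhere.

In \cite{Col18}, existence is proved for all $a$ and $b$, but uniqueness only for $a>0$ and $b=a\ell$, that is, when the feedback reads the internal energy $\chi+\ell\varphi$. The same restriction appears for the nonconserved system in \cite[Theorem~2.1]{BCGMR} (see also \cite{Col16}) and for its version with thermal displacement in \cite[Corollary~2.4]{CM}. Related feedback problems are treated in \cite{CC,CGM}. The restriction has a simple origin. To use the monotonicity of $A$, one tests the difference of two energy balances by the difference of the arguments of $A$. Unless $b=a\ell$, this leaves a term containing $\dt(\varphi_1-\varphi_2)$, which the usual contracting estimate does not control.

In this paper we ask for which pairs $(a,b)$ Problem $(P)$ actually determines its solution. To our knowledge, this has not been investigated. The answer depends on the potential. For $\cW_{reg}$, uniqueness holds for all operators $A$ in the class of \cite{Col18} and all data exactly when
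\begin{equation}\label{cond}
a>0\qquad\text{and}\qquad b\le a\Big(\ell+\frac1\gamma\Big).
\end{equation}
In particular, a feedback on the temperature alone ($a=1$, $b=0$) gives a well-posed problem. For $\cW_{obs}$, it holds exactly when $a>0$ and $b=a\ell$. Hence the hypothesis of the uniqueness theorem of \cite{Col18} cannot be weakened in the generality in which that theorem is stated. In every remaining case we construct two solutions for the feedback $\rho\Sign$ itself, with an arbitrary gain $\rho$ and a source adapted to it.

Let us explain the two conditions, taking $a=1$. When the temperature oscillates very rapidly in time, \eqref{P2}--\eqref{P3} reduce to $\dt\varphi\approx-\gamma\Delta\chi$. The argument of $A$ then obeys a heat equation with conductivity
\[
K=1+\gamma(\ell-b),
\]
and \eqref{cond} means $K\ge0$. A monotone feedback cannot supply energy to the difference of two solutions, but it can force this difference to oscillate. If $K<0$, backward diffusion then makes it grow from zero. For $\cW_{obs}$, the conductivity is $1$ where the phase is held by the obstacle and $K$ where it is free. As soon as $K\neq1$, this mismatch can separate a solution that touches the obstacle from one that does not.

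The link between passivity and well-posedness under monotone feedback is classical in finite dimensions (see, e.g., \cite{BG,CS}), and our Lemma~\ref{lem:energy} is a passivity inequality in that sense. Uniqueness and its failure for finite-dimensional relay systems are studied in \cite{LSC,PHN}. The idea of designing a force for which two motions separate through events accumulating at the initial time comes from unilateral mechanics \cite{Sch,BB}. Our constructions also use spatial frequencies that diverge as $t\searrow0$.

Section~2 contains the assumptions and the statements. Uniqueness is proved in Section~3. Section~4 introduces the oscillating functions from which the counterexamples of Sections~5--7 are built.

\section{Main results}

\subsection{Preliminary assumptions}
Throughout the paper, $\Omega\subset\mathbb{R}^3$ is a bounded connected open set of class $C^\infty$, and $T,\ell,\nu,\gamma$ are positive. We put
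\[
H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{v\in H^2(\Omega):\ \partial_{\bf n}v=0\text{ on }\partial\Omega\},
\]
and write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $H$ and of $H\times H\times H$. The mean value of $v$ is $m(v)$, and $\Delta:V\to V^*$ is the Neumann Laplacian. The letter $c$ denotes positive constants, independent of $t$, whose value may change at each occurrence.

\subsection{Operators}
\paragraph{The potential $\cW$.} As in \cite{Col18}, we always assume that $\cW=\widehat\beta+\widehat\pi$, where
\begin{equation}\label{hW}
\begin{gathered}
\widehat\beta:\mathbb{R}\to[0,+\infty]\text{ is convex and l.s.c.},\qquad \widehat\beta(0)=0,\qquad\beta:=\partial\widehat\beta,\\
\widehat\pi\in C^1(\mathbb{R}),\qquad \pi:=\widehat\pi'\text{ is Lipschitz continuous.}
\end{gathered}
\end{equation}
On an open interval where $\cW$ is finite and of class $C^1$, the graph $\beta$ is single-valued and $\beta+\pi=\cW'$.

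\paragraph{The operator $A$.} We always assume that
\begin{equation}\label{hA}
\begin{gathered}
A:H\to2^H\text{ is maximal monotone},\qquad 0\in A(0),\\
\|z\|\le C_A(1+\|v\|)\quad\text{whenever } z\in A(v).
\end{gathered}
\end{equation}
This includes $A=\rho\Sign$ for $\rho>0$, where $\Sign(v)=v/\|v\|$ for $v\neq0$ and $\Sign(0)$ is the closed unit ball of $H$.

\subsection{Setting of the problem and results}
We call the data \emph{admissible} if
\[
f\in L^2(0,T;H),\quad \kappa^*\in W,\quad \chi_0\in H,\quad \varphi_0\in V,\quad
\widehat\beta(\varphi_0)\in L^1(\Omega),\quad m(\varphi_0)\in\operatorname{int}D(\beta).
\]
A \emph{solution} of $(P)$ is a triplet $(\chi,\varphi,\mu)$ with
\begin{equation}\label{reg}
\begin{gathered}
\chi\in H^1(0,T;V^*)\cap L^\infty(0,T;H)\cap L^2(0,T;V),\qquad \mu\in L^2(0,T;V),\\
\varphi\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),
\end{gathered}
\end{equation}
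that satisfies \eqref{P1}--\eqref{P6} for some $\xi,\zeta\in L^2(0,T;H)$. Equations \eqref{P1} and \eqref{P2} are understood in $V^*$, which accounts for the boundary conditions on $\chi$ and $\mu$. Uniqueness always refers to the pair $(\chi,\varphi)$. We use two results of \cite[Theorems~2.1 and~2.3]{Col18}, valid under \eqref{hW}--\eqref{hA} for admissible data:
\begin{itemize}
\item[(E)] for all $a,b\in\mathbb{R}$, Problem $(P)$ has a solution;
\item[(U)] if $a>0$ and $b=a\ell$, the solution is unique.
\end{itemize}
By (E), a solution on $[0,t_0]$ whose final values are admissible can be continued to $[0,T]$.

\begin{theorem}[Uniqueness and continuous dependence]\label{T1}
Assume \eqref{cond}. For $i=1,2$, let $(\chi_i,\varphi_i,\mu_i)$ be a solution with admissible data $f_i,\kappa_i^*,\chi_{0i},\varphi_{0i}$, where $m(\varphi_{01})=m(\varphi_{02})$. Suppose that one of the following holds:
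\begin{itemize}
\item[(i)] $\cW\in C^4(\mathbb{R})$ and its fourth derivative is bounded;
\item[(ii)] $\cW$ is of class $C^4$ in an open interval, and $\varphi_1,\varphi_2$ take values in a compact subinterval.
\end{itemize}
Then
\begin{multline}\label{cd}
\|\chi_1-\chi_2\|_{L^\infty(0,T;H)}+\|\varphi_1-\varphi_2\|_{L^\infty(0,T;V)}\\
\le C\big(\|\chi_{01}-\chi_{02}\|+\|\varphi_{01}-\varphi_{02}\|_V+\|f_1-f_2\|_{L^2(0,T;H)}+\|\kappa_1^*-\kappa_2^*\|_W\big).
\end{multline}
The constant $C$ depends only on $\Omega,T,\ell,\nu,\gamma,a,b,\cW$, on the norms of the two solutions in the spaces \eqref{reg} and, in case (ii), on the subinterval.
\end{theorem}

\begin{theorem}[Non-uniqueness outside \eqref{cond}]\label{T2}
Suppose that \eqref{cond} fails and that $\cW$ is of class $C^4$ near some $m_0\in\mathbb{R}$. Let $\rho>0$, $A=\rho\Sign$, $\chi_0=0$, $\varphi_0=m_0$ and $\kappa^*=bm_0$. Then there is $f\in L^\infty(Q)$, continuous on $\overline Q$ if $a\ne0$, with
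\begin{equation}\label{small}
\|f(t)\|<\rho\qquad\text{for every }t\in(0,T],
\end{equation}
such that $(P)$ has both the solution $(\chi,\varphi)\equiv(0,m_0)$ and a different one. If $(a,b)\neq(0,0)$, the latter satisfies $a\chi(t)+b\varphi(t)\neq\kappa^*$ for all small $t>0$.
\end{theorem}

Thus a trajectory may leave the sliding manifold even though the gain exceeds the disturbance at every positive time.

\begin{theorem}[Non-uniqueness for the double obstacle potential]\label{T3}
Let $\cW=\cW_{obs}$, $\rho>0$ and $A=\rho\Sign$. Assume \eqref{cond} and $b\neq a\ell$. Then there are admissible data $\kappa^*,\chi_0,\varphi_0\in C_c^\infty(\Omega)$ and $f\in C^0(\overline Q)$ for which $(P)$ has two different solutions. For the first, $\varphi(t_n)=1$ on a nonempty open set along a sequence $t_n\searrow0$. For the second, $\|\varphi(t)\|_{L^\infty(\Omega)}<1$ for all small $t>0$.
\end{theorem}

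These three theorems and (U) give the following classification.

\begin{corollary}\label{cor}
Fix $a,b\in\mathbb{R}$ and $\rho>0$, and consider the statements:
\begin{itemize}
\item[(1)] $(P)$ has a unique solution for every $A$ satisfying \eqref{hA} and all admissible data;
\item[(2)] $(P)$ has a unique solution for $A=\rho\Sign$ and all admissible data.
\end{itemize}
If $\cW=\cW_{reg}$, or more generally if $\cW$ satisfies (i), each of them is equivalent to \eqref{cond}. If $\cW=\cW_{obs}$, each of them is equivalent to $a>0$ and $b=a\ell$.
\end{corollary}

For $a>0$, the sources in Theorems~\ref{T2} and~\ref{T3} oscillate rapidly near $t=0$. Such oscillations are not needed if we are free to choose the feedback.

\begin{theorem}[Non-uniqueness for autonomous systems]\label{T4}
Let $a>0$. Suppose either that $b>a(\ell+1/\gamma)$ and $\cW$ is of class $C^4$ in some open interval, or that $b\ne a\ell$ and $\cW=\cW_{obs}$. Then there are an operator $A$ satisfying \eqref{hA} and admissible data $f,\kappa^*,\chi_0,\varphi_0\in C^\infty(\overline\Omega)$, with $f$ independent of time, for which $(P)$ has two different solutions.
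\end{theorem}

\paragraph{Remark.} In Theorems~\ref{T2} and~\ref{T3} the source depends on $\rho$. They say nothing about the regime in which the data are fixed first and $\rho$ is then taken large. For the logarithmic potential, Theorem~\ref{T2} shows that \eqref{cond} is necessary for uniqueness, and Theorem~\ref{T1} shows that it is sufficient among solutions separated from $\pm1$. We do not settle the case of non-separated solutions.

\paragraph{Change of variables.} If $a>0$, we can reduce to $a=1$ by replacing $A$, $b$, $\kappa^*$ with $A(a\,\cdot)$, $b/a$, $\kappa^*/a$. This preserves \eqref{hA} and does not change $\rho\Sign$. For $a=1$ we set
\begin{equation}\label{defs}
\begin{gathered}
\kappa:=\chi+b\varphi-\kappa^*,\qquad \lambda:=\ell-b,\qquad K:=1+\gamma\lambda,\\
\cL(k,u):=\dt(k+\lambda u)-\Delta k+b\Delta u .
\end{gathered}
\end{equation}
Then \eqref{cond} reads $K\ge0$, and \eqref{P1}--\eqref{P4} become
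\begin{gather}
\cL(\kappa,\varphi)+\zeta=f+\Delta\kappa^*,\qquad \zeta\in A(\kappa),\label{Q1}\\
\dt\varphi=\Delta\mu,\qquad \mu=-\nu\Delta\varphi+\xi+\pi(\varphi)+\gamma b\varphi-\gamma\kappa-\gamma\kappa^*,\qquad\xi\in\beta(\varphi).\label{Q2}
\end{gather}

\section{Uniqueness and continuous dependence}

Here we prove Theorem~\ref{T1}, with $a=1$. We start from a linear estimate, which will be used again in Section~6.

\begin{lemma}\label{lem:energy}
Let $K\ge0$. There are $\varepsilon,c>0$, depending only on $\Omega,\ell,\nu,\gamma,b$, with the following property. Let $q,R\in L^2(0,T;W)$ and $z\in L^2(0,T;H)$. Let $(k,u,\widetilde\mu)$ have the regularity \eqref{reg} and satisfy $m(u)=0$ and
\begin{equation}\label{lin}
\cL(k,u)+z=0,\qquad \dt u=\Delta\widetilde\mu,\qquad \widetilde\mu=-\nu\Delta u+qu+R-\gamma k.
\end{equation}
Then $E:=\|k\|^2+\varepsilon\nu\|\nabla u\|^2$ is absolutely continuous and
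\begin{equation}\label{energy}
\tfrac12E'+(z,k)\le c\,(1+\|q\|_W^2)\,E+c\,\|R\|_W^2\qquad\text{a.e. in }(0,T).
\end{equation}
\end{lemma}

\paragraph{Proof of the lemma.} Put $w:=-\nu\Delta u$ and $S:=qu+R$. In three dimensions, $W$ is an algebra and its elements are multipliers of $V$, so that
\[
\|qu\|_W\le c\|q\|_W\|u\|_W,\qquad \|qu\|_V\le c\|q\|_W\|u\|_V .
\]
Hence $S(t)\in W$ for a.e.\ $t$, $S\in L^2(0,T;V)$, and $w=\widetilde\mu-S+\gamma k\in L^2(0,T;V)$. Expanding in Neumann eigenfunctions, we see that $\|\nabla u\|^2$ is absolutely continuous and that $\langle\dt u,w\rangle=\frac\nu2\frac{d}{dt}\|\nabla u\|^2$. Since $u$ and $w$ have zero mean, we also have $\|u\|_V\le c\|\nabla u\|$ and $\|u\|_W\le c\|\nabla w\|$.

Eliminating $\dt u$ from the first equation in \eqref{lin} gives
\[
\dt k-K\Delta k+\lambda\Delta w+z=-\lambda\Delta S-b\Delta u .
\]
We test this equation by $k$ and the second equation in \eqref{lin} by $\varepsilon w$. The sum is
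\begin{multline}\label{sum}
\tfrac12E'+(z,k)+\Big\{K\|\nabla k\|^2-(\lambda+\varepsilon\gamma)(\nabla k,\nabla w)+\varepsilon\|\nabla w\|^2\Big\}\\
=-(\lambda\Delta S+b\Delta u,k)-\varepsilon(\nabla S,\nabla w).
\end{multline}
If $\lambda<0$, we choose $\varepsilon=-\lambda/\gamma$, which cancels the mixed term. If $\lambda\ge0$, then $K\geq1$ and we choose $\varepsilon=K/\gamma^2$, so that
\[
(\lambda+\varepsilon\gamma)^2=(2K-1)^2/\gamma^2<4K\varepsilon .
\]
In both cases the expression in braces is at least $\delta\|\nabla w\|^2$ for some $\delta>0$. The right-hand side of \eqref{sum} is at most
\[
c\big((1+\|q\|_W)\|\nabla w\|+\|R\|_W\big)\|k\|+c\big(\|q\|_W\|\nabla u\|+\|R\|_W\big)\|\nabla w\|,
\]
and \eqref{energy} follows from the Young inequality. \hfill$\square$

\paragraph{An a priori estimate.} In both cases of the theorem, $\xi_i+\pi(\varphi_i)=\cW'(\varphi_i)$. In case (ii) we may replace $\cW$ in this identity by a function in $C_c^4(\mathbb{R})$ that agrees with it near the compact subinterval. Thus, in either case, $\cW^{(4)}$ is bounded and $\cW''$ is bounded from below; in case (i) the latter follows from \eqref{hW}. Testing \eqref{P3} by $-\Delta\varphi_i$ at a fixed time, we find
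\[
\nu\|\Delta\varphi_i\|^2\le c\|\nabla\varphi_i\|^2+\|\nabla(\mu_i+\gamma\chi_i)\|\,\|\nabla\varphi_i\| .
\]
By \eqref{reg}, the right-hand side is in $L^2(0,T)$, so $\varphi_i\in L^4(0,T;W)$. For $v\in W$ we have $\cW''(v)\in W$ and
\[
\Delta\cW''(v)=\cW'''(v)\Delta v+\cW^{(4)}(v)|\nabla v|^2 .
\]
Since $W\subset L^\infty(\Omega)\cap W^{1,4}(\Omega)$, it follows that $\|\cW''(v)\|_W\le c(1+\|v\|_W^2)$. Consequently,
\[
q:=\gamma b+\int_0^1\cW''\big(s\varphi_1+(1-s)\varphi_2\big)\,ds\ \in L^2(0,T;W),
\]
with norm controlled by the quantities listed in the statement.

\paragraph{Conclusion of the proof.} Let $k=\kappa_1-\kappa_2$, $u=\varphi_1-\varphi_2$ and $\widetilde\mu=\mu_1-\mu_2$. Conservation of mass gives $m(u)=0$. By \eqref{Q1}--\eqref{Q2}, system \eqref{lin} holds with the above $q$ and with
\[
R=-\gamma(\kappa_1^*-\kappa_2^*),\qquad z=\zeta_1-\zeta_2-(f_1-f_2)-\Delta(\kappa_1^*-\kappa_2^*).
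\]
As $(\zeta_1-\zeta_2,k)\ge0$, Lemma~\ref{lem:energy} yields
\[
E'\le c(1+\|q\|_W^2)E+c\|f_1-f_2\|^2+c\|\kappa_1^*-\kappa_2^*\|_W^2 .
\]
The Gronwall lemma and the identity $\chi_1-\chi_2=k-bu+\kappa_1^*-\kappa_2^*$ give \eqref{cd}. \hfill$\square$

\section{Non-uniqueness - Oscillating functions}

From now on, $O(t^p)$ refers to $t\searrow0$ and is uniform in $x$. A function of $t$ is \emph{negligible} if it is $O(t^n)$ for every $n$, together with all its derivatives. We fix
\begin{equation}\label{Xi}
\Xi\in C_c^\infty(\Omega),\quad \Xi\ge0,\quad \|\Xi\|^2=2,\qquad\quad
\Theta(x,t):=t^{-3}x_1-\tfrac1{19}\,t^{-19}.
\end{equation}
The exponents used here and below are convenient rather than optimal. What matters is that the time frequency $t^{-20}$ is much larger than the fourth power of the wave number $t^{-3}$.

A \emph{wave of order} $p\in\mathbb{R}$ is a function $\re(Ze^{i\Theta})$, where $Z$ is smooth and complex-valued on $\Omega\times(0,1]$, vanishes for $x\notin\operatorname{supp}\Xi$, and satisfies
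\[
\dt^j\nabla^lZ=O(t^{p-j})\qquad\text{for all integers } j,l\ge0 .
\]
The symbol $[p]$ stands for any wave of order $p$. Such a wave is $O(t^p)$ and is also a wave of every lower order.

\begin{lemma}\label{lem:wave}
Let $w=\re(Ze^{i\Theta})$ be a wave of order $p$. Then $\nabla w=O(t^{p-3})$ and
\begin{equation}\label{wave1}
\dt w=t^{-20}\re(iZe^{i\Theta})+[p-4],\qquad \Delta w=-t^{-6}w+[p-3].
\end{equation}
For every fixed $v\in C^\infty(\overline\Omega)$, the functions $(w,v)$ and $\|w\|^2-\frac12\int_\Omega|Z|^2$ are negligible. In particular,
\begin{equation}\label{wave2}
(\dt w,w)=O(t^{2p-1}),
\end{equation}
and $\|\Xi\cos\Theta\|^2-1$ and $\|\Xi\sin\Theta\|^2-1$ are negligible.
\end{lemma}

\paragraph{Proof.} The first assertions follow from $\nabla\Theta=(t^{-3},0,0)$ and $\dt\Theta=t^{-20}-3t^{-4}x_1$. Next, consider $\int_\Omega Ze^{in\Theta}$ for $n=1,2$ and an amplitude $Z$ of any order. Each integration by parts in $x_1$ gains a factor $t^3$, and the time derivatives are integrals of the same type. Hence these integrals are negligible. We apply this to $Zv$ and to $Z^2$, noting that $2w^2=|Z|^2+\re(Z^2e^{2i\Theta})$. \hfill$\square$

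\section{Non-uniqueness - Escape from the sliding manifold}

In this section we prove Theorem~\ref{T2}; the coefficient $a$ is not normalized. If $a=b=0$, we take $f=0$. Then $\chi=\delta t$, $\varphi=m_0$, $\zeta=-\delta$ give a solution whenever $|\delta|\,|\Omega|^{1/2}\le\rho$. We therefore assume $(a,b)\ne(0,0)$.

\paragraph{Reduction to an inequality.} Below we choose a function $r(t)$ and a function $\psi(x,t)$ supported in $\operatorname{supp}\Xi$. Given them, we define, for small $t$,
\begin{equation}\label{flat}
\begin{gathered}
u:=\Delta\psi,\qquad \varphi:=m_0+u,\qquad \mu:=\dt\psi+\cW'(m_0)-\gamma r,\\
\gamma\chi:=\gamma r-\dt\psi-\nu\Delta u+\cW'(m_0+u)-\cW'(m_0).
\end{gathered}
\end{equation}
These functions satisfy \eqref{P2}, \eqref{P3} and \eqref{P5}. For each of our choices, they also have the regularity \eqref{reg} and satisfy \eqref{P6}. We set
\[
g:=\dt(\chi+\ell\varphi)-\Delta\chi,\qquad \kappa:=a\chi+b\varphi-\kappa^*=a\chi+bu .
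\]
Suppose that, for some $t_0\in(0,T]$,
\begin{equation}\label{key}
\|g\|^2\,\|\kappa\|+2\rho\,(g,\kappa)<0\qquad\text{in }(0,t_0].
\end{equation}
Then $\kappa(t)\neq0$ in $(0,t_0]$, and we can define
\begin{equation}\label{deff}
f:=g+\rho\,\frac{\kappa}{\|\kappa\|}\quad\text{in }(0,t_0],\qquad f(t):=f(t_0)\quad\text{for }t>t_0.
\end{equation}
With this source, \eqref{flat} solves $(P)$ on $[0,t_0]$ and can be continued to $[0,T]$. Moreover,
\[
\|f\|^2=\rho^2+\|g\|^2+2\rho\,(g,\kappa)/\|\kappa\|\qquad\text{in }(0,t_0],
\]
so \eqref{key} gives \eqref{small}. Thus $f(t)\in\rho\Sign(0)$, and the rest state $(0,m_0)$ is a solution as well, with $\zeta=f$. It remains to achieve \eqref{key} and to check the regularity of $f$. There are three cases.

\paragraph{First case: $a<0$.} We take $\psi=0$ and $r=t^2$. Then $g=2t$ and $\kappa=at^2$. Hence $(g,\kappa)=2a|\Omega|t^3$ and $\|g\|^2\|\kappa\|=O(t^4)$, and \eqref{key} holds for small $t_0$. The source \eqref{deff} is continuous on $\overline Q$.

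\paragraph{Second case: $a=0$, $b<0$.} We take $\psi=t^3\Xi$ and $r=0$. Then $g=-6\gamma^{-1}t\,\Xi+O(t^2)$ and $\kappa=bt^3\Delta\Xi$, so that
\[
(g,\kappa)=6\gamma^{-1}b\,\|\nabla\Xi\|^2t^4+O(t^5),\qquad \|g\|^2\|\kappa\|=O(t^5).
\]
Again \eqref{key} holds for small $t_0$, and $f$ is bounded.

\paragraph{Third case: $a\ge0$, $b>a(\ell+1/\gamma)$.} We take
\begin{equation}\label{psi}
r=t^{40},\qquad \psi=-\gamma\,t^{61}\,\Xi\sin\Theta .
\end{equation}
We split $\chi=r+w+N$, where
\[
\gamma w:=-\dt\psi-\nu\Delta u+\cW''(m_0)u,\qquad
\gamma N:=\cW'(m_0+u)-\cW'(m_0)-\cW''(m_0)u .
\]
Repeated use of \eqref{wave1} gives
\begin{align*}
u&=\gamma t^{55}\Xi\sin\Theta+[58], & w&=t^{41}\Xi\cos\Theta+[49],\\
\dt w&=-t^{21}\Xi\sin\Theta+[29], & \ell\dt u-\Delta w&=(1+\gamma\ell)t^{35}\Xi\cos\Theta+[38].
\end{align*}
By Taylor's formula, $N=O(t^{110})$, $\dt N=O(t^{90})$ and $\Delta N=O(t^{104})$. Therefore
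\[
g=r'+\dt w+(\ell\dt u-\Delta w)+O(t^{90}),\qquad \kappa=ar+aw+bu+O(t^{110}).
\]
We compute $(g,\kappa)$ with Lemma~\ref{lem:wave}. The products of $r$ or $r'$ with a wave have negligible integrals, and
\begin{gather*}
rr'=O(t^{79}),\qquad (\dt w,w)=O(t^{81}),\qquad (\ell\dt u-\Delta w,u)=O(t^{90}),\\
(\dt w,u)=-\gamma t^{76}+O(t^{79}),\qquad (\ell\dt u-\Delta w,w)=(1+\gamma\ell)t^{76}+O(t^{79}).
\end{gather*}
Summing up,
\begin{equation}\label{power}
(g,\kappa)=\big(a(1+\gamma\ell)-\gamma b\big)\,t^{76}+O(t^{79}),
\end{equation}
and the leading coefficient is negative. Since $g=O(t^{21})$ and $\kappa=O(t^{40})$, we have $\|g\|^2\|\kappa\|=O(t^{82})$. This proves \eqref{key} for small $t_0$.

If $a>0$, then $\kappa=at^{40}+O(t^{41})$. Hence $f(t)\to\rho|\Omega|^{-1/2}$ uniformly as $t\searrow0$, and $f\in C^0(\overline Q)$. If $a=0$, then $\kappa=bu=O(t^{55})$ and $\|\kappa\|\ge ct^{55}$, so $f$ is bounded. \hfill$\square$

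\section{Non-uniqueness - The double obstacle potential}

We now prove Theorem~\ref{T3}, with $a=1$, $K\ge0$ and $K\neq1$. The first solution is explicit: it alternately presses against the obstacle and lifts off. It determines the source $f$. We then solve the problem \emph{without} obstacle with the same data, and show that its solution stays strictly between $-1$ and $1$ for small positive times.

\paragraph{The initial data.} Let $\eta$ be a nonconstant Neumann eigenfunction, $-\Delta\eta=\Lambda\eta$, normalized by $\max\eta=2$. Then $\Lambda>0$ and $m(\eta)=0$. We choose $\varphi_0\in C_c^\infty(\Omega)$ and the function $\Xi$ in \eqref{Xi} so that
\begin{equation}\label{supp}
0\le\varphi_0\le1,\qquad \operatorname{supp}\varphi_0\subset\{\eta>1\},\qquad \varphi_0=1\ \text{ on }\operatorname{supp}\Xi .
\end{equation}
In particular, $0<m(\varphi_0)<1$. We set
\[
\gamma\chi_0:=-\nu\Delta\varphi_0-2c_0\varphi_0,\qquad \kappa^*:=\chi_0+b\varphi_0,\qquad q:=\gamma b-2c_0 .
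\]
In terms of $\kappa$ and $u:=\varphi-\varphi_0$, both vanishing at $t=0$, system \eqref{Q1}--\eqref{Q2} reads
\begin{gather}
\cL(\kappa,u)+\rho\sigma=f+\Delta\chi_0,\qquad\sigma\in\Sign(\kappa),\label{O1}\\
\dt u=\Delta\mu,\qquad \mu=-\nu\Delta u+qu+\xi-\gamma\kappa,\label{O2}\\
\xi\in\partial I_{[-1,1]}(\varphi_0+u).\label{O3}
\end{gather}

\paragraph{Auxiliary functions of time.} The set
\begin{equation}\label{J}
J:=\{\theta\in\mathbb{R}:\ (1-\theta)(K\theta-1)>0\}
\end{equation}
is the open interval with endpoints $1$ and $1/K$, where $1/0=+\infty$. It is contained in $(0,+\infty)$, and it is nonempty because $K\ne1$. We choose smooth $1$-periodic functions $\theta_0,B,P$ on $\mathbb{R}$ such that $\theta_0$ takes values in $J$ and
\[
B,P\ge0,\qquad BP\equiv0,\qquad B\not\equiv0,\qquad \theta_0'<0\ \text{ on }\operatorname{supp}B,\qquad \int_0^1P^2=40 .
\]
For $t>0$ we define
\begin{align*}
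\theta(t)&:=\theta_0(\ln t), & r(t)&:=\frac1{|1-\theta(t)|}\exp\int_0^{\ln t}P^2,\\
h(t)&:=t^{42}B(\ln t), & \alpha(t)&:=t^{5/2}P(\ln t)\bigg(\frac{|\Omega|\,(1-\theta(t))}{K\theta(t)-1}\bigg)^{1/2}.
\end{align*}
The functions $\theta,r,h,\alpha$ are, respectively, $1$, $t^{40}$, $t^{42}$, $t^{5/2}$ times a smooth periodic function of $\ln t$. For $\theta$ and $r$ this periodic factor is strictly positive. Moreover, $h,\alpha\geq0$ and $h\alpha\equiv0$. The function $d:=(\theta-1)r$ satisfies $d'=d\,P(\ln t)^2/t$, that is,
\begin{equation}\label{ode}
|\Omega|\,d'+(K\theta-1)\,r\alpha^2t^{-6}=0 .
\end{equation}
Finally, we put $y(t):=\int_0^t\theta h'=O(t^{42})$. Integrating by parts and using $\theta h\ge0$ and $\theta_0'B\le0$, we obtain
\begin{equation}\label{ylow}
y(t)\ge-\int_0^t\theta'h\ge\int_{\ln t-1}^{\ln t}e^{42s}\,|\theta_0'(s)|\,B(s)\,ds\ge c_1t^{42}
\end{equation}
for some $c_1>0$.

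\paragraph{The first solution.} We set
\[
u_1:=-h\eta,\qquad \xi_1:=\gamma r\alpha\,\Xi\,(1+\cos\Theta),\qquad
\mu_1:=\Lambda^{-1}h'\eta-\gamma r,\qquad \kappa_1:=rv,
\]
where
\begin{equation}\label{v}
v:=1+\tau\eta+\alpha\,\Xi+\alpha\,\Xi\cos\Theta,\qquad
\tau:=-\frac{\Lambda^{-1}h'+(\nu\Lambda+q)h}{\gamma r}.
\end{equation}
Substitution shows that \eqref{O2} holds. Note that $\tau=O(t)$ and $\tau'=O(1)$. We fix $t_1\in(0,\min\{1,T\}]$ such that $v\ge1/2$ and $|u_1|\le1/2$ for $t\le t_1$. By \eqref{supp}, we then have $|\varphi_0+u_1|\le1$. Wherever $\xi_1\neq0$, we have $\xi_1>0$, $h=0$ and $\varphi_0=1$. Hence \eqref{O3} holds as well. We define
\[
\sigma_1:=v/\|v\|,\qquad f:=\cL(\kappa_1,u_1)+\rho\sigma_1-\Delta\chi_0\qquad\text{in }(0,t_1],
\]
and $f(t):=f(t_1)$ for $t>t_1$. Since $\cL(\kappa_1,u_1)=O(t^{22})$ and $v=1+O(t)$, the source $f$ is continuous on $\overline Q$. We have obtained a solution of $(P)$ on $[0,t_1]$, which we continue to $[0,T]$. Its phase equals $1$ on $\operatorname{supp}\Xi$ at all times $t\le t_1$ with $B(\ln t)=0$, and these times accumulate at $0$.

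\paragraph{An approximate solution without obstacle.} We now set
\[
\psi:=-\gamma\theta r\alpha\,t^{20}\,\Xi\sin\Theta,\qquad \bar\kappa:=\theta\kappa_1,\qquad
\bar u:=-y\eta+\Delta\psi,\qquad \bar\mu:=\dt\psi+\Lambda^{-1}y'\eta-\gamma\theta r .
\]
Then $\dt\bar u=\Delta\bar\mu$, $m(\bar u)=0$ and $\Sign(\bar\kappa)=\sigma_1$. We estimate the two residuals
\[
R:=-\nu\Delta\bar u+q\bar u-\gamma\bar\kappa-\bar\mu,\qquad G:=\cL(\bar\kappa-\kappa_1,\bar u-u_1).
\]
We have $\psi=[62]$ and, by \eqref{wave1}, $\dt\psi=-\gamma\theta r\alpha\,\Xi\cos\Theta+[58]$. Since $y'=\theta h'$, it follows that
\[
R=(\nu\Lambda+q)(\theta h-y)\,\eta-\gamma\theta r\alpha\,\Xi+[50],
\]
and therefore
\begin{equation}\label{R}
\|R\|_W=O(t^{42}).
\end{equation}
Next, $\bar\kappa-\kappa_1=dv$ and $\bar u-u_1=(h-y)\eta+\Delta\psi$. By \eqref{wave1},
\begin{align*}
-d\,\Delta v&=d\alpha\,t^{-6}\,\Xi\cos\Theta+[39]+O(t^{41}),\\
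(\lambda\dt+b\Delta)(\bar u-u_1)&=\lambda\gamma\theta r\alpha\,t^{-6}\,\Xi\cos\Theta+[39]+O(t^{41}).
\end{align*}
As $d+\lambda\gamma\theta r=(K\theta-1)r$, we arrive at
\begin{equation}\label{Gform}
G=\dt(dv)+(K\theta-1)\,r\alpha\,t^{-6}\,\Xi\cos\Theta+[39]+O(t^{41}).
\end{equation}
By Lemma~\ref{lem:wave} and $m(\eta)=0$, up to a negligible function we have
\[
\|v\|^2=|\Omega|+2\alpha\int_\Omega\Xi+\|\tau\eta+\alpha\,\Xi\|^2+\alpha^2 .
\]
Thus $\|v\|^2=|\Omega|+O(t^2)$ and $(\|v\|^2)'=O(t)$, which gives
\[
(\dt(dv),v)=d'\|v\|^2+\tfrac12\,d\,(\|v\|^2)'=|\Omega|\,d'+O(t^{41}).
\]
When a wave is paired with $v$, only the term $\alpha\,\Xi\cos\Theta$ of \eqref{v} matters, the others contributing $O(t^n)$ for every $n$. In particular, $([39],v)=O(t^{41})$. Hence \eqref{Gform} yields
\[
(G,v)=|\Omega|\,d'+(K\theta-1)\,r\alpha^2t^{-6}+O(t^{41}),
\]
and the first two terms cancel by \eqref{ode}. We conclude from this and \eqref{Gform} that
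\begin{equation}\label{G}
(G,\sigma_1)=O(t^{41}),\qquad \|G\|=O(t^{22}).
\end{equation}
So $G$ is much larger than $\bar\kappa$, but only in directions orthogonal to $\sigma_1$. In those directions $\Sign$ is strongly monotone near the origin, and this will absorb the error.

\paragraph{An exact solution without obstacle.} We apply (E) with the same data and the same $\pi$, but with $\widehat\beta\equiv0$. This gives $(\kappa_2,u_2,\mu_2)$ and $\sigma_2$ solving \eqref{O1}--\eqref{O2} with $\xi=0$ and zero initial values. On $(0,t_1)$, the differences
\[
k:=\kappa_2-\bar\kappa,\qquad u:=u_2-\bar u,\qquad \widetilde\mu:=\mu_2-\bar\mu
\]
satisfy $m(u)=0$ and \eqref{lin}, with the above $q$ and $R$ and with $z=\rho(\sigma_2-\sigma_1)+G$.

Let us bound $(z,k)$ from below. We have $\bar\kappa=\|\bar\kappa\|\sigma_1$ and $\kappa_2=\|\kappa_2\|\sigma_2$, where $\|\sigma_1\|=1$, $\|\sigma_2\|\le1$, and $\|\sigma_2\|=1$ if $\kappa_2\ne0$. Therefore
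\[
(\sigma_2-\sigma_1,k)=\tfrac12\|\kappa_2\|\,\|\sigma_2-\sigma_1\|^2+\|\bar\kappa\|\big(1-(\sigma_1,\sigma_2)\big)
\ge\tfrac12\|\kappa_2\|\,\|\sigma_2-\sigma_1\|^2 .
\]
Writing $G^\perp:=G-(G,\sigma_1)\sigma_1$, we also have
\[
(G,k)=(G,\sigma_1)(\sigma_1,k)+\|\kappa_2\|\,(G^\perp,\sigma_2-\sigma_1).
\]
The Young inequality, \eqref{G} and $\|\kappa_2\|\le ct^{40}+\|k\|$ now give
\[
(z,k)\ge-|(G,\sigma_1)|\,\|k\|-\frac{1}{2\rho}\|\kappa_2\|\,\|G\|^2\ge-ct^{41}\|k\|-ct^{84}.
\]
Inserting this and \eqref{R} in Lemma~\ref{lem:energy}, we find
\[
E'\le cE+ct^{41}E^{1/2}+ct^{84},\qquad E(0)=0 .
\]
Hence $M(t):=\max_{[0,t]}E$ satisfies $M\le ctM+ct^{42}M^{1/2}+ct^{85}$, and so $M=O(t^{84})$. In particular, the function $F:=qu+R-\gamma k$ satisfies
\begin{equation}\label{F}
\|F(t)\|=O(t^{42}).
\end{equation}

\paragraph{A pointwise estimate.} By \eqref{lin}, $\dt u=\Delta(-\nu\Delta u+F)$ with $u(0)=0$. Expanding in Neumann eigenfunctions, we obtain
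\[
u(t)=\int_0^t\mathcal S(t-s)F(s)\,ds,\qquad \mathcal S(s):=\Delta e^{-\nu s\Delta^2}.
\]
The same expansion shows that $\|\mathcal S(s)F\|_V\le cs^{-3/4}\|F\|$ and $\|\mathcal S(s)F\|_W\le cs^{-1}\|F\|$. The Agmon inequality $\|\cdot\|_{L^\infty(\Omega)}\le c\|\cdot\|_V^{1/2}\|\cdot\|_W^{1/2}$ and \eqref{F} then give, for small $t$,
\begin{equation}\label{sup}
\|u(t)\|_{L^\infty(\Omega)}\le c\int_0^t(t-s)^{-7/8}s^{42}\,ds\le c\,t^{42+1/8}.
\end{equation}

\paragraph{Conclusion of the proof.} Since $\Delta\psi=O(t^{56})$, estimate \eqref{sup} shows that
\[
\varphi_2:=\varphi_0+u_2=\varphi_0-y\eta+O(t^{42+1/8}).
\]
By \eqref{supp} and \eqref{ylow}, there is $t_0\in(0,t_1]$ such that, for $0<t\le t_0$,
\[
-\tfrac12\le\varphi_2\le1-\tfrac12c_1t^{42}\quad\text{on }\operatorname{supp}\varphi_0,\qquad
|\varphi_2|\le\tfrac12\quad\text{elsewhere}.
\]
Thus \eqref{O3} holds on $[0,t_0]$ with $\xi=0$, and $(\kappa_2,u_2,\mu_2)$ solves the double obstacle problem there. Continuing it from $t_0$ by (E), now with the obstacle, we obtain the second solution. \hfill$\square$

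\section{Non-uniqueness - Autonomous systems}

Finally, we prove Theorem~\ref{T4}, with $a=1$. Since $\cW_{obs}$ is smooth in $(-1,1)$, it suffices to treat two cases. If $K<0$, we use the initial data and the target of Theorem~\ref{T2}. If $K\ge0$, $K\ne1$ and $\cW=\cW_{obs}$, we use those of Section~6. In both cases, with $u=\varphi-\varphi_0$, the energy balance reads
\begin{equation}\label{bal}
\cL(\kappa,u)+\zeta=f+\Delta\chi_0 .
\end{equation}
Adding a function of $t$ alone to $\kappa$ only shifts $\mu$ by a function of $t$, and so preserves \eqref{Q2}.

\paragraph{Two trajectories.} We claim that, for small $t$, there are pairs $(k_i,u_i)$, $i=1,2$, with zero mean and zero initial values, such that $(\kappa,\varphi)=(k_i,\varphi_0+u_i)$ solves \eqref{Q2} and, with $g_i:=\cL(k_i,u_i)$,
\begin{gather}
k_i=O(t^{41}),\qquad \dt k_i=O(t^{21}),\qquad g_i=O(t^{21}),\qquad \dt g_i=O(t),\label{a1}\\
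(g_1-g_2,k_1-k_2)\le-c_2t^{76}\qquad\text{for some }c_2>0.\label{a2}
\end{gather}
In both cases $\psi$ is the wave in \eqref{psi}.

If $K<0$, we take $(k_1,u_1)=(0,0)$. For $(k_2,u_2)$ we take the pair $(\kappa,u)$ of the third case of Section~5, with $r:=-m(w+N)$ in place of $t^{40}$. Since $\cW$ is of class $C^4$, both $\dt^2N$ and $\dt\Delta N$ are $O(t^{70})$, and so are $r$, $r'$ and $r''$. Then \eqref{a1} follows from \eqref{wave1}. The computation leading to \eqref{power} is unchanged and gives \eqref{a2}.

In the second case, we fix a number $\theta\in J$ (see \eqref{J}) and set
\begin{align*}
u_1&:=0, & \xi_1&:=\gamma t^{41}\Xi(1+\cos\Theta), & \mu_1&:=0,\\
u_2&:=-t^{42}\eta+\theta\Delta\psi, & \xi_2&:=0, & \mu_2&:=42\Lambda^{-1}t^{41}\eta+\theta\dt\psi .
\end{align*}
Then $\dt u_i=\Delta\mu_i$. By \eqref{supp} and $\Delta\psi=O(t^{55})$, the inclusion \eqref{O3} holds for small $t$. We determine $\kappa$ from the second equation in \eqref{O2}, and define $k_i$ by subtracting its mean value. Lemma~\ref{lem:wave} gives \eqref{a1}. Moreover, $k_2-k_1$ is the sum of a wave
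\[
w=(\theta-1)t^{41}\Xi\cos\Theta+[49]
\]
and a linear combination of $1,\Xi,\eta$ whose coefficients are $O(t^{41})$, with derivatives $O(t^{40})$. Hence
\[
g_2-g_1=\dt w+(K\theta-1)t^{35}\Xi\cos\Theta+[38]+O(t^{40}).
\]
Using Lemma~\ref{lem:wave} once more, we obtain
\[
(g_2-g_1,k_2-k_1)=(K\theta-1)(\theta-1)t^{76}+O(t^{79}),
\]
which implies \eqref{a2} because $\theta\in J$.

\paragraph{Construction of the operator.} Let $\omega(t):=1-e^{-t}$ and
\[
\kappa_i:=\omega+k_i,\qquad \zeta_i:=\omega-g_i,\qquad f:=1-\Delta\chi_0 .
\]
As $\omega'+\omega=1$, both triplets $(\kappa_i,u_i,\zeta_i)$ satisfy \eqref{bal}. We show that, for small $t_0>0$, the set
\[
A_0:=\{(\kappa_i(t),\zeta_i(t)):\ i=1,2,\ 0\le t\le t_0\}\subset H\times H
\]
is monotone. Let $0\le s\le t\le t_0$ and $i,j\in\{1,2\}$. Since all $k_i$ and $g_i$ have zero mean,
\begin{multline*}
X:=\big(\zeta_i(t)-\zeta_j(s),\,\kappa_i(t)-\kappa_j(s)\big)\\
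=|\Omega|\,(\omega(t)-\omega(s))^2-\big(g_i(t)-g_j(s),\,k_i(t)-k_j(s)\big).
\end{multline*}
By \eqref{a1}, $\|g_j(t)-g_j(s)\|\le ct(t-s)$ and $\|k_j(t)-k_j(s)\|\le ct^{21}(t-s)$. For $i=j$ and small $t_0$, this gives $X\ge\frac12|\Omega|(t-s)^2$. For $i\neq j$, using also \eqref{a2} and the Young inequality, we get
\[
X\ge\tfrac12|\Omega|(t-s)^2-ct^{42}(t-s)+c_2t^{76}\ge c_2t^{76}-ct^{84}\ge0 ,
\]
again for small $t_0$.

\paragraph{Conclusion of the proof.} Every monotone operator in a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain \cite[Corollaire~2.1]{Bre}. Applying this to $A_0^{-1}$, we obtain a maximal monotone $A\supset A_0$ with bounded range. Since $(0,0)\in A_0$, it satisfies \eqref{hA}. With this $A$, both trajectories solve $(P)$ on $[0,t_0]$ with the same data, and they differ by \eqref{a2}. By (E), they can be continued to $[0,T]$. \hfill$\square$

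\end{document}
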